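# The Query Complexity of Replicating the Implicit Regularization of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dandi, Barba and Jaggi showed that parallel gradient evaluations at displaced points can replicate the mean effect of an epoch of shuffled SGD, including its implicit gradient alignment, to second order in the step size. We determine how much more can be replicated with $Q$ mini-batch gradient queries. Consider $n$ analytic mini-batch losses with bounded derivatives. Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$, and let $c>0$ be a small constant depending on both. For large $n$, step size $\alpha\le c/n$, dimension at least $n^m$ and $n^{m+\varepsilon}\le Q\le cn^{m+1}$, the minimax error in computing the mean iterate is

$$\Theta\big(n^{m+1}\alpha^{2m+1}\big)\ \text{ for deterministic methods,}\qquad \Theta\big(n^{m+1}\alpha^{2m+1}/\sqrt Q\big)\ \text{ for randomized methods.}$$

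The lower bounds hold for arbitrary adaptive methods and convex losses. The upper bounds use exact arithmetic and $O(\log n)$ parallel rounds. In high dimension, matching the epoch to order $q\ge3$ therefore takes $\Theta(n^{\lceil q/2\rceil})$ queries. The second order attained by gradient alignment is the highest order available at linear cost.

## 1 Introduction

Let $f=\frac1n\sum_{i=1}^nf_i$ be a training loss split into $n$ mini-batches. One epoch of shuffled SGD visits the mini-batches in uniformly random order and takes a step of size $\alpha$ on each. Write $\bar x$ for its expected final iterate, and $x_{GD}$ for the result of $n$ gradient descent steps on $f$ from the same point $x_0$. Smith et al. (2021) and Dandi, Barba and Jaggi (2022) showed that, for fixed $n$,

$$\bar x-x_{GD}=-\frac{n\alpha^2}{2}\nabla r(x_0)+O(\alpha^3),\qquad r(x)=\frac1{2n}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2. \tag{1}$$

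On average, then, SGD also reduces the disagreement between mini-batch gradients.

Dandi et al. observed that this effect can be obtained without visiting the mini-batches one at a time. Their GradAlign method evaluates each gradient at a displaced point. Their linearly scaled variant,

$$x_0-\alpha\sum_{i=1}^n\nabla f_i\Big(x_0-\frac\alpha2\sum_{j\ne i}\nabla f_j(x_0)\Big), \tag{2}$$

matches $\bar x$ up to $O(\alpha^3)$ using $2n$ gradient queries in two rounds. It is natural to ask whether better displacements, more rounds or randomization could capture the next orders at a similar cost.

We answer this for all methods that access the losses through gradient queries. The best deterministic error is a staircase in the budget. It is essentially flat between consecutive powers of $n$, and it falls by a factor $n\alpha^2$ near each power. Randomization divides each stair by exactly $\sqrt Q$, up to constants, and does not move the stairs.

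Our contributions, for the class of losses defined in Section 3, are the following.

1. For every $m\ge1$, large $n$ and $\alpha\le1/n$, a deterministic method with at most $cn^{m+1}$ queries has worst-case error $\Omega(n^{m+1}\alpha^{2m+1})$. This holds for convex losses in dimension $n$ (Theorem 2).
2. In dimension $n^m$, randomization gains at most a factor $\sqrt Q$ over this bound (Theorem 3).
3. A parallel displacement algorithm attains both bounds. It needs $n^{m+\varepsilon}$ queries when $\alpha\le c/n$, and $O(n^m)$ queries when $\alpha\le n^{-1-\gamma}$ for a fixed $\gamma>0$ (Theorems 1 and 4).
4. In high dimension, order $q\ge3$ costs $\Theta(n^{\lceil q/2\rceil})$ queries, with or without randomization (Corollary 1).

## 2 Related Work

The expansion (1) extends the backward error analysis of Barrett and Dherin (2021). Geiping et al. (2022) use the resulting penalty in full-batch training. Pairing an ordering with its reverse also removes the order-dependent second-order term (Smith et al. 2021; Nguyen, Phan and Kalagnanam 2026). Beneventano (2023) analyzes the mean epoch when the Hessian is large. These works describe the bias of SGD or give particular ways to reproduce it. We know of no earlier lower bound on the number of queries needed to compute it.

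Information-based complexity has studied expectations of diffusions with unknown coefficients in fixed dimension (Petras and Ritter 2006; Müller-Gronbach and Yaroslavtseva 2016). There the obstacle is the regularity of the coefficients. Our losses are analytic, and the obstacle is the number of mini-batches. Harvey and Sahami (2024) construct families of $n^{O(t)}$ permutations that order every $t$ elements uniformly. Bounds on such families concern averages of actual SGD runs, whereas our methods may query anywhere and combine the answers in any way.

Several of our tools are classical.

- The upper bound uses rooted-tree expansions (Hairer, Lubich and Wanner 2006) and a decomposition into means and centered parts in the manner of Hoeffding (1948). Penent and Privault (2022) sample such trees to solve ODEs.
- Hiding a squared polynomial at the query points is the idea behind the cubature bound of Stroud (1960). A related dimension count bounds the size of limited-independence sample spaces (Alon, Babai and Itai 1986).
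- The randomized bound follows the Bayesian method of Bakhvalov (1959). It uses Gaussian rotation invariance as in lower bounds for trace estimation and PCA (Wimmer, Wu and Zhang 2014; Simchowitz, El Alaoui and Recht 2018).

The new steps are a convex finite sum whose mean epoch encodes $\Theta(n^{m+1})$ diagonal entries of hidden bilinear maps, and an expansion whose cost matches that count uniformly in $\alpha$.

## 3 Setup

Let $\mathcal F$ be the class of tuples $(f_1,\dots,f_n)$ of smooth functions on $\mathbb R^d$ with

$$\|\nabla^{j+1}f_i(x)\|\le j!\qquad\text{for all }x\text{ and all }j\ge0.$$

Tensor norms are suprema over unit vectors. These losses are analytic, Lipschitz and smooth, and they have Lipschitz Hessians. We start at $x_0=0$ and put

$$x_k=x_{k-1}-\alpha\nabla f_{\pi(k)}(x_{k-1}),\qquad \bar x=\mathbb E\,x_n,$$

where $\pi$ is a uniform permutation of $[n]$.

A *query* $(i,x)$ returns $\nabla f_i(x)$. A method makes at most $Q$ queries, possibly adaptively, and outputs a point $\hat x$. All its rules are measurable, and computation between queries is free. A *round* is a set of queries issued simultaneously.

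We write $e^{\rm det}(Q)$ for the infimum of $\sup_{\mathcal F}\|\hat x-\bar x\|$ over deterministic methods, and $e^{\rm ran}(Q)$ for the infimum of $\sup_{\mathcal F}\mathbb E\|\hat x-\bar x\|$ over randomized methods. Throughout, $m\ge1$ is an integer and

$$E_m=n^{m+1}\alpha^{2m+1}.$$

Positive constants $c,C,n_0$ depend only on $m$ unless stated otherwise, and may change between occurrences.

## 4 Analysis and Proposed Algorithm

All proofs are in Appendix A.1.

### 4.1 Expanding the Mean Epoch

Put $B_i^{(j)}=\nabla^{j+1}f_i(0)/j!$, viewed as a vector-valued $j$-linear map. Its norm is at most one. Let $\tau$ be a rooted tree with ordered children, whose vertices carry labels $\ell(v)\in[n]$. If its root has label $i$ and subtrees $\tau_1,\dots,\tau_j$, define

$$F(\tau,\ell)=B_i^{(j)}\big[F(\tau_1,\ell),\dots,F(\tau_j,\ell)\big].$$

A leaf with label $i$ gives $\nabla f_i(0)$, and always $\|F(\tau,\ell)\|\le1$.

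A *diagram* $D$ is such a tree, unlabeled, together with a partition of its vertices. Its size $|D|$ is the number of vertices. Vertices in singleton blocks are *free*, and the other blocks are *bound*. A labeling is *admissible* if it is constant on each bound block and gives different labels to different bound blocks. Labels of free vertices are unrestricted.

**Lemma 1.** *There are numbers $c_D$, depending only on the diagram and satisfying $|c_D|\le2^{|D|}$, such that for losses in $\mathcal F$ and $n\alpha\le1/8$,*

$$\bar x=\sum_{k\ge1}(-\alpha)^k\sum_{|D|=k}c_D\sum_{\ell\ \mathrm{admissible}}F(\tau_D,\ell). \tag{3}$$

*The $k$-th term of the outer series has norm at most $4^{k-1}(n\alpha)^k$.*

Two diagrams illustrate the expansion. A root bound to its only child contributes $-\frac{\alpha^2}2\sum_i\nabla^2f_i\nabla f_i$, which is the source of the alignment term in (1). A free root with two leaves bound together contributes

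$$-\frac{\alpha^3}{12}\sum_{i,j}\nabla^3f_i[\nabla f_j,\nabla f_j]. \tag{4}$$

This is a curvature-reducing drift of the kind studied by Blanc et al. (2020) and Li, Wang and Arora (2022). It involves $n^2$ pairs, and it is the term behind our first lower bound.

### 4.2 Replicating an Epoch with Parallel Displacements

The displacement technique of Dandi et al. extends to every derivative:

$$B_i^{(j)}[v_1,\dots,v_j]=\frac1{j!\,\beta^j}\sum_{J\subseteq[j]}(-1)^{j-|J|}\,\nabla f_i\Big(\beta\sum_{l\in J}v_l\Big)+O(\beta). \tag{5}$$

By multilinearity, a free vertex can be summed over its labels on the spot, by replacing $f_i$ with $\sum_if_i$. All free vertices together therefore cost one factor of $n$. Each bound block costs a further factor of $n$, but it contains at least two vertices and so carries at least two powers of $\alpha$.

Call a diagram *cheap* if it has at most $m-1$ bound blocks, or exactly $m$ bound blocks and no free vertex. Call it *expensive* otherwise. Define

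$$\Omega_k=\alpha^k\sum_{\substack{D\text{ expensive}\\|D|=k}}|c_D|\cdot\#\{\text{admissible labelings of }D\},\qquad p=2m+\Big\lceil\frac{2m\log n}{\log(1/(4n\alpha))}\Big\rceil.$$

> **Algorithm 1: Higher-order replication**
>
> *Input:* $m$, step size $\alpha$, budget $Q$. All trees are evaluated in parallel, from the leaves upward, using (5).
>
> 1. Compute the contribution to (3) of every cheap diagram of size at most $p$. Let $\hat x$ be their sum.
> 2. *(Randomized version only.)* For each $k=2m+1,\dots,p$ with $\Omega_k>0$:
>    - draw $q_k=\lfloor Q/4^k\rfloor$ independent pairs $(D,\ell)$, where $D$ is expensive of size $k$ and $\ell$ is admissible, each pair having probability $\alpha^k|c_D|/\Omega_k$;
>    - add the average of $(-1)^k\operatorname{sign}(c_D)\,\Omega_k\,F(\tau_D,\ell)$ to $\hat x$.
> 3. Return $\hat x$.

**Theorem 1.** *Let $n\ge n_0$, $0<\alpha\le1/(64n)$ and $Q\ge(8m+8)^pn^m$. For a sufficiently small $\beta$ that does not depend on the losses, Algorithm 1 uses at most $Q$ queries in at most $p$ rounds. On $\mathcal F$, in every dimension:*

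- *the deterministic version has error at most $CE_m$;*
- *if also $Q\le n^{m+1}$, the randomized version has root-mean-square error at most $CE_m/\sqrt Q$.*

### 4.3 Lower Bounds

We now show that the expensive diagrams cannot be avoided. Put

$$\nu=\lfloor n/4\rfloor,\qquad s=n-2\nu,\qquad N=\binom\nu m,$$

and split $x=(y,z)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$. Let $\phi(y)\in\mathbb R^N$ list the monomials $\prod_{j\in S}y_j$ with $|S|=m$. With $g(x)=\frac13\sqrt{25+x\cdot x}$, the losses are

$$f_{j,\pm}(x)=g(x)\pm\frac{y_j}3\quad(j\le\nu),\qquad f_i(x)=g(x)+\kappa\,e^{-x\cdot x}\,\big\langle T_i[\phi(y),\phi(y)],z\big\rangle\quad(i\le s). \tag{6}$$

Here $\kappa>0$ is a small constant, and each $T_i:\mathbb R^N\times\mathbb R^N\to\mathbb R^{d-\nu}$ is bilinear. We call the last $s$ losses *probes*. We write $\operatorname{tr}T=\sum_aT[v_a,v_a]$, where $(v_a)$ is any orthonormal basis.

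The paired losses make $y$ fluctuate during the epoch. The probes convert these fluctuations into a drift of $z$.

**Lemma 2.** *Let $n\ge n_0$, $0<\alpha\le1/n$ and $0<\kappa\le c$, and suppose $\|T_i\|\le12$ for all $i$. Then the losses (6) are convex and belong to $\mathcal F$. There is a number $\omega\ge c\alpha^{2m+1}$, independent of $\kappa$ and of the $T_i$, such that the $z$-part of $\bar x$ satisfies*

$$\Big\|\bar z+\kappa\omega\sum_{i=1}^s\operatorname{tr}T_i\Big\|\le C\kappa^3E_m\,n^{-(m+1)/2}.$$

The traces contain $sN=\Theta(n^{m+1})$ diagonal entries in total. In a suitable basis, one query reveals at most one row and one column of one $T_i$, and hence one diagonal entry. This leads to both bounds.

**Theorem 2.** *Let $n\ge n_0$, $0<\alpha\le1/n$, $d\ge n$ and $Q\le cn^{m+1}$. Every deterministic method has error at least $cE_m$ on some convex instance in $\mathcal F$.*

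**Theorem 3.** *Let $n\ge n_0$, $0<\alpha\le1/n$, $d\ge n^m$ and $1\le Q\le cn^{m+1}$. For every randomized method there is a convex instance in $\mathcal F$ on which, with probability at least $1/2$, its error is at least $cE_m/\sqrt Q$.*

Both theorems remain true, with different constants, if a query may also return a function value and a Hessian–vector product. Automatic differentiation therefore does not help.

### 4.4 The Minimax Error and Its Consequences for GradAlign

**Theorem 4.** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. There are $c,n_0>0$, depending on $m$ and $\varepsilon$, such that for $n\ge n_0$, $d\ge n^m$, $0<\alpha\le c/n$ and $n^{m+\varepsilon}\le Q\le cn^{m+1}$,*

$$e^{\rm det}(Q)=\Theta\big(n^{m+1}\alpha^{2m+1}\big),\qquad e^{\rm ran}(Q)=\Theta\big(n^{m+1}\alpha^{2m+1}/\sqrt Q\big).$$

*The implied constants depend only on $m$, and $O(\log n)$ rounds suffice. If $\alpha\le n^{-1-\gamma}$ for a fixed $\gamma>0$, the same holds for $Cn^m\le Q\le cn^{m+1}$ with $O(1)$ rounds. In that case $C$, $n_0$ and the number of rounds depend on $m$ and $\gamma$.*

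Say that a budget *attains order $q$* if the minimax error is $O(\alpha^{q+1})$ as $\alpha\to0$ with $n$ fixed.

**Corollary 1.** *Fix $q\ge3$. For all sufficiently large $n$ and $d\ge n^{\lceil q/2\rceil}$, the least budget attaining order $q$ is $\Theta(n^{\lceil q/2\rceil})$. This holds for both deterministic and randomized methods.*

**What cannot be improved.** Update (2) attains order two with $2n$ queries, while order three needs $\Omega(n^2)$. On $\mathcal F$ the alignment term in (1) has norm at most $n\alpha^2/2$. When $\alpha=\Theta(1/n)$, the bound $cn^2\alpha^3$ of Theorem 2 has that same order. In this regime, every deterministic method with at most $cn^2$ queries makes a worst-case error comparable to the effect it is meant to replicate.

**What can be improved.** Running GradAlign for $n$ steps uses $2n^2$ queries. For $\alpha\le n^{-1-\gamma}$, a constant multiple of that budget gives deterministic error $O(n^3\alpha^5)$. For $\alpha\le c/n$, a randomized method with only $n^{1+\varepsilon}$ queries has error $O(n^{3/2}\alpha^3)$. This is smaller than $n\alpha^2$ by a factor of at least order $\sqrt n$.

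## 5 Future Work

Our upper bound needs $n\alpha$ to be below a constant, so longer horizons and multiple epochs remain open. The theorems also leave narrow windows of budgets around each power of $n$. Finally, the randomized lower bound uses dimension $n^m$, and it would be useful to know how the error improves in lower dimension.

## A Appendix

### A.1 Main Proofs

#### Lemma 1: The Diagram Expansion

*Proof.* Draw independent uniform times $t_1,\dots,t_n\in[0,1]$ and visit the losses in increasing order of time. Let $X(t)$ be the iterate after all steps with $t_i<t$. It is the unique solution of

$$X(t)=-\alpha\sum_{i:\,t_i<t}\nabla f_i(X(t_i)). \tag{7}$$

The derivative bounds give $\nabla f_i(x)=\sum_{j\ge0}B_i^{(j)}[x,\dots,x]$ for $\|x\|<1$.

Let $I(\tau,\ell)$ indicate that $t_{\ell(v)}<t_{\ell(\mathrm{parent}(v))}$ for every non-root vertex $v$. Consider the series

$$\sum_\tau(-\alpha)^{|\tau|}\sum_\ell\mathbf 1\{t_{\ell(\mathrm{root})}<t\}\,I(\tau,\ell)\,F(\tau,\ell).$$

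There are at most $4^{k-1}$ ordered rooted trees with $k$ vertices. The norms of the terms of size $k$ therefore sum to at most $4^{k-1}(n\alpha)^k$, and the total over $k$ is at most $1/4$. We may thus substitute the series into the Taylor expansion of $\nabla f_i$ and rearrange. Splitting each tree at its root shows that the series solves (7), so it equals $X(t)$. Taking $t>1$ and expectations gives

$$\bar x=\sum_\tau(-\alpha)^{|\tau|}\sum_\ell\mathbb E[I(\tau,\ell)]\,F(\tau,\ell),$$

with the stated bound on the part of size $k$.

Let $O_\tau$ be the set of vectors $(u_v)\in[0,1]^{|\tau|}$ in which each child's coordinate is smaller than its parent's. Write $\delta_{t_i}=\lambda+\xi_i$, where $\lambda$ is Lebesgue measure on $[0,1]$. The signed measures $\xi_i$ are independent and identically distributed, with mean zero and total variation two. Expanding the product measure gives

$$I(\tau,\ell)=\int_{O_\tau}\prod_v\delta_{t_{\ell(v)}}(du_v)=\sum_{W}\int_{O_\tau}\prod_{v\in W}\xi_{\ell(v)}(du_v)\prod_{v\notin W}du_v,$$

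where $W$ ranges over subsets of vertices.

The expectation of the $W$-term depends only on $\tau$, $W$ and the partition of $W$ into classes of equal labels. Its absolute value is at most $2^{|W|}$. If some label $i$ occurs exactly once in $W$, the term is linear in $\xi_i$ and its expectation vanishes.

The surviving terms correspond exactly to diagrams with admissible labelings: the classes in $W$ are the bound blocks, and the other vertices are free. Defining $c_D$ as the corresponding expectation proves (3). ∎

#### Theorem 1: The Upper Bounds

*Proof.* Since $4n\alpha\le1/16$, we have $p=O(\log n)$. In particular $p\le n/2$ for $n\ge n_0$.

**Finite differences.** The difference quotient in (5) equals

$$\frac1{j!}\int_{[0,1]^j}\nabla^{j+1}f_i\Big(\beta\sum_lu_lv_l\Big)[v_1,\dots,v_j]\,du.$$

Its error is therefore at most $(j+1)\beta\big(\sum_l\|v_l\|\big)\prod_l\|v_l\|$. The algorithm composes and adds a bounded number of such evaluations, so their total effect tends to zero with $\beta$, uniformly over $\mathcal F$ and the random draws. Choose $\beta$ so that this effect is at most $E_mn^{-m}$. Below we treat the evaluations as exact.

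**Cost.** A vertex with $j$ children costs $2^j$ queries, or $n2^j$ if it is summed over its labels. The numbers of children in a tree of size $k$ add up to $k-1$. Repeated use of $2^a+2^b\le2^{a+b}+1$ shows that one labeled tree costs at most $2^{k-1}+k-1\le2^k$ queries.

Consider a cheap diagram with $b$ bound blocks. We enumerate at most $n^b$ labelings of these blocks and sum the free vertices in place. The cost is at most $2^kn^{b+1}$ if there are free vertices, and $2^kn^b$ otherwise. In both cases it is at most $2^kn^m$.

Each tree has at most $(m+1)^k$ cheap partitions. Step 1 thus costs at most

$$n^m\sum_{k\le p}4^{k-1}(m+1)^k2^k\le\tfrac12(8m+8)^pn^m\le Q/2.$$

Step 2 costs at most $\sum_{k\ge3}2^kQ/4^k\le Q/4$. Each vertex needs only the values of its children, so $p$ rounds suffice.

**Truncation.** By Lemma 1 and the choice of $p$, the terms of size greater than $p$ contribute at most

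$$(4n\alpha)^{p+1}\le(4n\alpha)^{2m+1}n^{-2m}=4^{2m+1}E_mn^{-m}. \tag{8}$$

**Expensive diagrams.** The *excess* $e$ of a diagram is its size $k$ minus its total number of blocks, including singletons. Such a diagram has at most $n^{k-e}$ admissible labelings. A tree has at most $2^kk^e$ partitions of excess $e$. Indeed, fix an order of the vertices, choose those that are not first in their block, and assign to each the first vertex of its block.

An expensive diagram has at least $m$ bound blocks, so $e\ge m$. It also has either a free vertex or a further bound block, so $k\ge2m+1$. For $k\le p\le n/2$ we obtain

$$\Omega_k\le\alpha^k\,4^k\,2^k\sum_{e\ge m}2^kk^en^{k-e}\le2(16n\alpha)^k(k/n)^m.$$

Since $32n\alpha\le1/2$,

$$\sum_{k=2m+1}^p2^k\Omega_k\le2n^{-m}\sum_{k\ge2m+1}k^m(32n\alpha)^k\le CE_m. \tag{9}$$

The deterministic version omits expensive terms of total norm at most $\sum_k\Omega_k$. Hence (8) and (9) bound its error by $CE_m$.

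In the randomized version, each sample of size $k$ is unbiased for the expensive part of size $k$ and has norm at most $\Omega_k$. Since $Q\ge4^p$, we have $q_k\ge Q/(2\cdot4^k)$. The root-mean-square sampling error is at most

$$\sum_k\frac{\Omega_k}{\sqrt{q_k}}\le\sqrt{\frac2Q}\sum_k2^k\Omega_k\le\frac{CE_m}{\sqrt Q}.$$

The remaining errors are at most $CE_mn^{-m}$, and $n^{-m}\le Q^{-1/2}$ when $Q\le n^{m+1}$. ∎

#### Lemma 2: The Hard Instance

*Proof.* Write $h_i(x)=e^{-x\cdot x}\langle T_i[\phi(y),\phi(y)],z\rangle$. We extend all functions holomorphically, with bilinear inner products, and use the Hermitian norm on $\mathbb C^d$. We have $\|\phi(y)\|\le\|y\|^m$, and complexification increases the norm of $T_i$ by at most an absolute factor. For $x=a+\mathrm ib$ this gives

$$|h_i(x)|\le C\|x\|^{2m+1}e^{-\|a\|^2+\|b\|^2}. \tag{10}$$

**Membership and convexity.** On the tube $\|b\|\le3$,

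$$\operatorname{Re}(25+x\cdot x)\ge16+\|a\|^2\ge\max\{16,\|x\|^2\}.$$

Thus $\nabla g(x)=\gamma(x)x$, where $\gamma(x)=1/(3\sqrt{25+x\cdot x})$ is holomorphic on the tube. Moreover $|\gamma|\le1/12$ and $\|\nabla g\|\le1/3$ there.

By (10) and Cauchy's estimates on unit discs, $\|\nabla h_i\|$ and $\|\nabla^2h_i\|$ are at most $Ce^{-\|a\|^2/2}$ on the tube. For small $\kappa$, the gradient of every loss in (6) is therefore bounded by one on the tube.

Apply Cauchy's estimate along $j$ real unit directions, on a polydisc of radius $3/j$. At real points, the derivative of order $j+1$ of each loss has norm at most $(j/3)^j\le j!$. So the losses belong to $\mathcal F$.

At real points we also have $\nabla^2g(a)\succeq\frac{25}3(25+\|a\|^2)^{-3/2}I$. This dominates $\kappa\|\nabla^2h_i(a)\|$ for small $\kappa$, so the losses are convex.

**Linearization in $\kappa$.** Fix the order of the losses and let $\sigma=\sqrt n\,\alpha\le n^{-1/2}$. Cauchy's estimate on discs of radius $\|x\|$, applied to (10), gives

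$$\|\nabla h_i(x)\|\le C\|x\|^{2m}\qquad\text{for complex }x\text{ with }\|x\|\le1.$$

Allow complex $\kappa$ with $|\kappa|\le\rho:=c_1\sigma^{1-2m}$, where $c_1$ is a small constant.

We claim that $\|x_k\|\le\sigma$ for all $k$. The linear terms of (6) contribute at most $\alpha/3$ to each coordinate of $y$, hence at most $\sigma/6$ in norm. If the claim holds before step $k$, then

$$\|x_k\|\le\frac\sigma6+n\alpha\Big(\frac\sigma{12}+C\rho\sigma^{2m}\Big)\le\sigma$$

for small $c_1$. This proves the claim, and shows that the iterates are holomorphic in $\kappa$.

The linear terms do not affect $z$, and $n\alpha\sigma^{2m}=E_m$. Therefore

$$\max_k\|z_k\|\le\tfrac1{12}\max_k\|z_k\|+C\rho E_m,$$

and so $\|z_n\|\le C\rho E_m$.

The losses are invariant under $(z,\kappa)\mapsto(-z,-\kappa)$, so $z_n$ is odd in $\kappa$. Let $\dot z_n$ be its derivative at $\kappa=0$. For $0<\kappa\le c_1/2\le\rho/2$, Cauchy's coefficient bounds give

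$$\|z_n-\kappa\dot z_n\|\le\frac{C\kappa^3E_m}{\rho^2}\le C\kappa^3E_m\sigma^{4m-2}\le C\kappa^3E_mn^{-(m+1)/2}. \tag{11}$$

The last step uses $2m-1\ge(m+1)/2$.

**The linear term.** At $\kappa=0$ we have $z_k=0$ throughout. Each step multiplies $y$ by $1-\alpha\gamma(x_k)$, where $0<\gamma(x_k)\le1/15$. A step on $f_{j,\pm}$ then adds $\mp\alpha e_j/3$. Every product of these multipliers lies in $[14/15,1]$.

Let $Y_i$ be the value of $y$ just before probe $i$ is visited. Differentiating the recursion for $z$ gives

$$\dot z_n=-\alpha\sum_{i=1}^sw_i\,T_i[\phi(Y_i),\phi(Y_i)].$$

Here $w_i$ is $e^{-\|Y_i\|^2}$ times the product of the later multipliers, so $w_i\ge1/2$.

Exchanging the positions of $f_{j,+}$ and $f_{j,-}$ reverses the sign of $y_j$ throughout the epoch and leaves $w_i$ unchanged. Hence the off-diagonal entries of $\mathbb E[w_i\phi(Y_i)\phi(Y_i)^\top]$ vanish. Permuting the pairs shows that the diagonal entries are equal. Permuting the probes shows that they do not depend on $i$. The matrix is therefore $\omega_0I$, with

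$$\omega_0=\mathbb E\Big[w_i\prod_{j\le m}Y_{i,j}^2\Big].$$

If probe $i$ lies between the two members of pair $j$, then $|Y_{i,j}|\ge\frac{14}{45}\alpha\ge\alpha/4$. Using independent uniform times, this happens for all $j\le m$ with probability

$$\int_0^1(2t(1-t))^m\,dt\ge\tfrac12(3/8)^m.$$

Thus $\omega_0\ge c\alpha^{2m}$. With $\omega=\alpha\omega_0$ we get $\mathbb E\dot z_n=-\omega\sum_i\operatorname{tr}T_i$. Averaging (11) over the order completes the proof. ∎

In the next two proofs we take the constant in the budget small enough that $Q\le sN/2$. We use $cn^{m+1}\le sN\le n^{m+1}$, which gives $\omega sN\ge cE_m$.

#### Theorem 2: Deterministic Methods

*Proof.* Run the method on (6) with all $T_i=0$. For this instance $\bar z=0$.

Let $V_i$ be the span of the vectors $\phi(y)$ over the queries made to probe $i$. Let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$. Define a second instance by

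$$T_i[u,v]=\langle u,\Pi_iv\rangle\,e_1.$$

Now $h_i(x)=e^{-x\cdot x}z_1\|\Pi_i\phi(y)\|^2$. This function and its gradient vanish at every point at which probe $i$ was queried. The method therefore receives the same answers on both instances and returns the same output.

For the second instance,

$$\Big\|\sum_i\operatorname{tr}T_i\Big\|=\sum_i(N-\dim V_i)\ge sN-Q\ge sN/2.$$

Lemma 2 gives $\|\bar z\|\ge c\kappa E_m-C\kappa^3E_m$. This is at least a constant times $E_m$ once $\kappa$ is a small enough constant. The common output is at least half this distance from one of the two targets. ∎

#### Theorem 3: Randomized Methods

*Proof.* Since $d\ge\nu+N$, we may let the $T_i$ take values in the first $N$ coordinates of $z$. Let $G_1,\dots,G_s$ be independent $N\times N\times N$ tensors with standard Gaussian entries. Independently draw $\theta\sim\mathcal N(0,I_N/(NQ))$, and put

$$T_i[u,v]=\frac1{\sqrt N}G_i[u,v]+\langle u,v\rangle\,\theta.$$

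We condition on the random seed of the method. We also extend it arbitrarily, within its budget, to answer sequences that cannot occur on $\mathcal F$.

**The instance is usually valid.** The unit sphere has a $1/6$-net with at most $13^N$ points. The norm of a trilinear form is at most twice its largest absolute value on triples from this net. A union bound gives

$$\Pr\big(\|G_i\|>10\sqrt N\big)\le2\cdot13^{3N}e^{-25N/2}\le2e^{-4N}.$$

By Chebyshev's inequality, $\Pr(\|\theta\|>2)\le2/(9N)$. For large $n$ we have $N\ge\nu$. Hence, with probability at least $0.9$, all $T_i$ have norm at most $12$.

**A stronger oracle.** Maintain subspaces $V_i\subseteq\mathbb R^N$, initially zero. The oracle reveals $T_i[u,v]$ and $T_i[v,u]$ for all $u\in V_i$ and $v\in\mathbb R^N$.

On a query to probe $i$ at $(y,z)$, enlarge $V_i$ by one dimension so that it contains $\phi(y)$. The revealed values then determine the requested gradient. If no enlargement is needed, or the query is not to a probe, enlarge some proper $V_{i'}$ according to a fixed rule. Padding with extra queries if necessary, exactly $Q$ enlargements occur.

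We claim that, conditionally on $\theta$ and the transcript, the restrictions of the $G_i$ to $V_i^\perp\times V_i^\perp$ are independent standard Gaussian tensors. This holds initially. An enlargement selects an index $i$ and a unit vector $v\in V_i^\perp$ as functions of the transcript. Complete $v$ to an orthonormal basis of $V_i^\perp$. By rotation invariance, the entries of the restricted tensor in this basis are again independent standard Gaussians. The new information consists of:

- $T_i[v,v]=\theta+G_i[v,v]/\sqrt N$;
- $T_i[v,w]$ and $T_i[w,v]$ for the other basis vectors $w$, which do not involve $\theta$.

These entries are independent of the remaining block, which proves the claim by induction.

Each enlargement thus gives one observation of $\theta$ with independent noise $\mathcal N(0,I_N/N)$, and nothing else about $\theta$. The posterior of $\theta$ is Gaussian with covariance $I_N/(2NQ)$.

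**The posterior of the target.** Compute each trace in a basis adapted to $V_i$. This gives

$$\sum_i\operatorname{tr}T_i=(\text{a function of the transcript})+(sN-Q)\theta+\eta,$$

where, given the transcript, $\eta$ is an isotropic Gaussian vector independent of $\theta$. The conditional law of the sum is therefore Gaussian with covariance $\varsigma^2I_N$, where

$$\varsigma^2\ge\frac{(sN)^2}{8NQ}.$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson 1955). Also $\Pr(\chi_N^2\le N/4)\le32/(9N)\le0.1$ for large $n$. With probability at least $0.9$, every given estimator based on the transcript therefore misses $\sum_i\operatorname{tr}T_i$ by at least

$$\frac{\varsigma\sqrt N}2\ge\frac{sN}{6\sqrt Q}.$$

Apply this to the estimator $-\hat z/(\kappa\omega)$, where $\hat z$ is the $z$-part of the output. With probability at least $0.8$, the instance is valid and Lemma 2 gives

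$$\|\hat z-\bar z\|\ge\frac{\kappa\omega sN}{6\sqrt Q}-C\kappa^3E_mn^{-(m+1)/2}\ge\frac{(c\kappa-C\kappa^3)E_m}{\sqrt Q}.$$

Here we used $Q\le n^{m+1}$. Fix $\kappa$ to be a small constant. Averaging over the seed and the prior yields one valid instance on which this error occurs with probability at least $1/2$. ∎

**Values and Hessian–vector products.** The value $h_i(x)$ and the product $\nabla^2h_i(x)v$ are determined by the rows and columns of $T_i$ at two vectors: $\phi(y)$, and the derivative of $\phi$ at $y$ along the $y$-part of $v$. Adding both vectors to $V_i$ proves Theorems 2 and 3 for this oracle, with $2Q$ in place of $Q$.

#### Theorem 4 and Corollary 1

*Proof of Theorem 4.* The lower bounds are Theorems 2 and 3. If $n\alpha\le c\le1/64$, then

$$(8m+8)^p\le(8m+8)^{2m+1}\,n^{2m\log(8m+8)/\log(1/(4c))}.$$

This is at most $n^\varepsilon$ for small $c$ and large $n$, so Theorem 1 applies with $p=O(\log n)$.

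If $\alpha\le n^{-1-\gamma}$, then $\log(1/(4n\alpha))\ge\frac\gamma2\log n$ for large $n$. Hence $p\le2m+1+4m/\gamma$, and Theorem 1 applies with $Q\ge Cn^m$. ∎

*Proof of Corollary 1.* Let $m=\lceil q/2\rceil\ge2$. For fixed $n$ and small $\alpha$ we have $p=2m+1$. Theorem 1 then gives error $O(\alpha^{2m+1})=O(\alpha^{q+1})$ with $O(n^m)$ queries.

Conversely, apply Theorem 3 with $m-1$ in place of $m$. Any budget of at most $cn^m$ has error $\Omega(\alpha^{2m-1})$ as $\alpha\to0$. Since $2m-1\le q$, it does not attain order $q$. ∎

### A.2 Limitations

The results concern the mean of one epoch in the worst case. They say nothing directly about test accuracy, and we report no experiments. Algorithm 1 assumes analytic losses and exact arithmetic. Its displacements can be very small and its constants grow quickly with $m$, so it establishes what is achievable rather than a practical training method. The lower bounds do not depend on any restriction on precision or on the number of rounds.
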